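# One Threshold Suffices: Linear Hybrid Recurrent Networks for Approximating Hybrid Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a stable linear system in which one coordinate is reset to zero upon reaching one is a universal approximator of hybrid dynamical systems. This hybrid recurrent neural network has no activation function and generates its own jumps. For a hybrid system of dimension $n$, it needs only $O(n)$ units, regardless of the precision and the horizon. Its sampled output approximates the solutions to the given system over bounded hybrid time horizons, with no transversality, dwell-time, or uniqueness assumption, and solves a small perturbation of that system over unbounded ones. With more units, such networks contain an exact copy of any hyperbolic set. We also show that an impact oscillator with one vibrating wall emulates any continuous map for all time.

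## 1 Introduction

Classical approximation theorems for neural networks obtain precision by adding nonlinear units (Cybenko 1989; Pinkus 1999). The same is true of their counterparts for continuous-time and discrete-time systems (Funahashi and Nakamura 1993; Jin, Nikiforuk, and Gupta 1995). Universal models of fixed size are also known. They include polynomial differential equations for signals (Boshernitzan 1986; Bournez and Pouly 2020), feedforward networks with special activation functions (Yarotsky 2021), and ReLU recurrent networks for functions on an interval (Abadie, Hutter, and Bölcskei 2026). Each of them combines many nonlinear operations.

Hybrid dynamical systems, modeled as

$$\mathcal H:\ \begin{cases}\dot x=f(x) & x\in C\\ x^+=g(x) & x\in D\end{cases}\tag{1}$$

with $x\in\mathbb R^n$, add the difficulty of deciding when to jump. The hybrid recurrent neural network (HyRNN) in (Sanfelice 2026) approximates solutions to (1) over bounded hybrid time horizons. It uses nonpolynomial activation functions, its size grows with the precision, and it is told by $\mathcal H$ when to jump. The approximation of $C$ and $D$ is left open there. Other approaches use nonlinear networks to represent event functions (Chen, Amos, and Nickel 2021), piecewise-smooth vector fields (Murari et al. 2026), or continuous latent dynamics (Teng, Liu, and Sreenath 2026). In these works, jumps are a behavior to be reproduced, and the approximation power comes from the activation functions.

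This paper asks how much approximation power comes from the jumps themselves. We study the simplest HyRNN that triggers its own jumps,

$$\mathcal N:\ \begin{cases}\dot\eta=A\eta+a & \eta_1\le 1\\ \eta^+=(0,\eta_2,\dots,\eta_N) & \eta_1=1\end{cases}\tag{2}$$

where $\eta\in\mathbb R^N$ and $A$ is Hurwitz. This is a single integrate-and-fire neuron with linear internal dynamics (cf. Gerstner and Kistler 2002; Mihalaş and Niebur 2009). Its initial state is an affine function of the data, and an affine output is read at every $M$-th jump. After the preliminaries in Section 2, Section 3 establishes the following.

- With $N=O(n)$ units, (2) approximates every system (1) with compact flow and jump sets, Lipschitz flow map, and continuous jump map (Theorem 3.5).
- This approximation is robust. If $N$ may grow, the units can be decoupled leaky integrators, so that only a hyperplane is tuned in the dynamics (Corollary 3.6).
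- Every hyperbolic set is topologically conjugate to a set of solutions to (2) (Theorem 3.7).
- Sampling the output cannot be avoided when $n\ge2$ (Proposition 3.8).
- A damped bouncing ball in a quadratic potential is universal for continuous maps (Theorem 3.9).

Several ideas are borrowed. Coding real numbers by firing times is due to (Maass 1997), where each emulated unit has its own spiking neuron; see (Dold and Petersen 2026) for recent approximation results for spiking networks. Trading units for memory appears in binary threshold recurrences (Cosnard, Tchuente, and Tindo 1992) and in delay-based computing (Appeltant et al. 2011). The closest construction we know is (Stelzer et al. 2021), which folds a deep network into one nonlinear node by means of delay lines with externally modulated gains. In contrast, (2) is finite-dimensional and time-invariant, and must sustain its own clock. Our table lookup, by rounding and irrational winding, follows (Boshernitzan 1986; Yarotsky 2021). Our discretization of (1) is a hybrid simulator in the spirit of (Sanfelice and Teel 2010).

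**Notation:** The maximum norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $|x|_S$ is the distance from $x$ to the set $S$. A *cube* is a set $R\mathbb B$ with $R>0$. Scalar functions act on vectors componentwise. Jumps of $\mathcal N$ are called *spikes*, to distinguish them from jumps of $\mathcal H$.

## 2 Preliminaries

### Universal Approximation of Functions

**Theorem 2.1** *(shallow networks; Pinkus 1999, Theorems 3.1 and 4.1) Let $\sigma$ be smooth and nonpolynomial. On compact sets, the maps $x\mapsto V\sigma(Wx+\theta)$ approximate every continuous map uniformly, and every $C^1$ map uniformly together with its derivative.*

Although (2) has no activation function, the following one will arise from its threshold crossings. Let $\sigma(u)$ be the unique root $s$ of

$$\tfrac1{4\pi}\sin 2\pi(u-s)-s=0.\tag{3}$$

The left-hand side has slope at most $-1/2$ in $s$. It follows that $\sigma$ is analytic, odd, and $1$-periodic, with range $[-\frac1{4\pi},\frac1{4\pi}]$.

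**Lemma 2.2** *(table lookup) Given a finite set $\mathcal Q\subset\mathbb Z^n$, a map $F:\mathcal Q\to\mathbb R^n$, and $\varepsilon>0$, there exist an affine map $\ell:\mathbb R^n\to\mathbb R$, $\omega\in\mathbb R^n$, and $R>0$ such that*

$$|R\,\sigma(\omega\,\sigma(\ell(q)))-F(q)|\le\varepsilon\qquad\forall q\in\mathcal Q.$$

*Proof:* The functions $\alpha\mapsto\sigma(k\alpha)$, $k=1,2,\dots$, have distinct lowest Fourier frequencies, so they are linearly independent. By analyticity, each nontrivial rational combination of them has countably many zeros. Hence, for some $\alpha$, the numbers $\sigma(k\alpha)$ are rationally independent.

Let $\ell$ be $\alpha$ times an affine map that sends $\mathcal Q$ injectively into the positive integers. By Kronecker's theorem, $(\omega_j\sigma(\ell(q)))_{q\in\mathcal Q}$ is dense modulo one as $\omega_j$ ranges over $\mathbb R$. Take $R>4\pi\max|F|$ and choose each $\omega_j$ accordingly. ■

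### Hybrid Dynamical Systems

We use the solution concept in (Goebel, Sanfelice, and Teel 2012). A solution to $\mathcal H$ starts in $C\cup D$ and is parameterized by ordinary time $t$ and the number of jumps $j$. On each nontrivial interval with $j$ constant, it is absolutely continuous, stays in $C$, and satisfies $\dot x=f(x)$. At each jump, $x(t,j)\in D$ and $x(t,j+1)=g(x(t,j))$. A solution is *maximal* if it has no extension and *complete* if its domain is unbounded.

Two hybrid arcs $x$ and $\hat x$ are *$(\tau,\varepsilon)$-close* if, for each $(t,j)\in\operatorname{dom}x$ with $t+j\le\tau$, some $(t',j)\in\operatorname{dom}\hat x$ satisfies $|t-t'|<\varepsilon$ and $|x(t,j)-\hat x(t',j)|<\varepsilon$, and the same holds with the arcs exchanged.

**Assumption 2.3** *The sets $C$ and $D$ are compact, $f$ is Lipschitz on $C$, and $g$ is continuous on $D$.*

We extend $f$ and $g$ to bounded maps on $\mathbb R^n$ that are Lipschitz and uniformly continuous, respectively. For $r>0$, define

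$$\mathcal H_r:\ \begin{cases}\dot x\in f(x)+r\mathbb B & x\in C+r\mathbb B\\ x^+\in g(x)+r\mathbb B & x\in D+r\mathbb B.\end{cases}$$

**Theorem 2.4** *(perturbed solutions; Goebel and Teel 2006; Goebel, Sanfelice, and Teel 2012, Proposition 6.34) Under Assumption 2.3, for each $\tau,\varepsilon>0$ there exists $r>0$ such that every solution to $\mathcal H_r$ is $(\tau,\varepsilon)$-close to a solution to $\mathcal H$.*

## 3 Linear HyRNNs with One Threshold

A *threshold network* is a system (2) with $A$ Hurwitz, together with an integer $M\ge1$, an affine encoder $E$, and an affine output map $P$. Let $T_i$ be the time of spike number $iM$, with $T_0=0$. The interval from $T_i$ to $T_{i+1}$ is *frame $i$*, and the *samples* are

$$\zeta_i:=P(\eta(T_i,iM)).$$

Maximal solutions to (2) are complete, since the flow is affine and the state can always either flow or jump. They may be nonunique where $\eta_1$ touches the threshold tangentially. Our approximation results cover all of them.

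### Basic Properties

**Lemma 3.1** *(kernel form) Let $\mathcal V$ be an $N$-dimensional space of decaying real exponential polynomials that is closed under differentiation, and let $\kappa\in\mathcal V$ satisfy $\kappa(0)>0$. Let the measure $\mu$ consist of an initial measure on $(-\infty,0]$, of bounded mass per unit interval, and a unit mass at each spike so far. Put*

$$\langle\chi\rangle:=\int\chi(t-t')\,d\mu(t'),\qquad\chi\in\mathcal V.$$

*The system that flows when $y:=\langle\kappa\rangle\ge0$ and spikes when $y=0$ has the form (2), with $A$ Hurwitz. Each $\langle\chi\rangle$ is an affine function of the state, and the initial state is affine in the initial measure.*

*Proof:* Take $\eta_1=1-y/\kappa(0)$ and $\eta_i=\langle\beta_i\rangle$, where $\beta_2,\dots,\beta_N$ is a basis of $\{\chi\in\mathcal V:\chi(0)=0\}$. During flows, $\frac d{dt}\langle\chi\rangle=\langle\chi'\rangle$, and the eigenvalues of differentiation on $\mathcal V$ have negative real parts. A spike adds $\chi(0)$ to $\langle\chi\rangle$. ■

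**Definition 3.2** (circuit) *A* circuit *of depth $m\ge2$ and width $w$ has layers $s^0,\dots,s^m$ of dimension at most $w$, with $s^0,s^m\in\mathbb R^n$. Each layer $b\ge1$ has one of three rules, and the rule of layer $1$ is affine:*

- *affine: $s^b=Ws^{b-1}+\theta$;*
- *periodic: $s^b=\sigma(s^{b-1})$;*
- *rounding: $s^b$ is any integer vector within distance $3$ of $s^{b-1}$.*

*In a* $\delta$-run *from $x$, we have $s^0=x$, and each $s^b$ is within $\delta$ of a value that its rule allows. The output of the run is $s^m$.*

The next result is the core of the paper. It shows that one threshold evaluates a circuit once per frame and feeds the result back.

**Proposition 3.3** *(one threshold iterates any circuit) Given a circuit, a compact set $X\subset\mathbb R^n$, and $h,\delta>0$, there exists a threshold network with the following property. For each $x\in X$ and each maximal solution from $E(x)$, there are points $x_0=x,x_1,\dots$ such that, whenever $x_0,\dots,x_i\in X$, frame $i$ is completed,*

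$$|T_{i+1}-T_i-h|\le\delta,\qquad|\zeta_i-x_i|\le\delta,$$

*and $x_{i+1}$ is the output of a $\delta$-run from $x_i$. This remains true if signals of small enough amplitude are added to the threshold and to the output. If all matrices $W$ in the circuit are Toeplitz, one can take $N=240\cdot2^mw+3$.*

*Proof:* We take $\delta\le1/8$ and prove the claim with $8\delta$ in place of $\delta$. Fix $S\ge2$ such that all entries of all $1$-runs from $X$ are bounded by $S-1$. Spikes will occur at times $l+\rho s_l$, where the *site* $l$ is an integer, $\rho$ is small, and the *deviation* $s_l$ carries the value of one unit of the circuit.

*Step 1: Sites.* Number the units of each layer by $i=0,1,\dots$. In the Toeplitz case, put $w'=w$ and $o(b,i)=i$. Otherwise, put $w'=w^{m+1}$ and $o(b,i)=iw^b$. Let $B=2^{m+2}w'$ and $L=12B$. Unit $i$ of layer $b\ge1$ gets the site

$$3B+2w'2^b+o(b,i).$$

One more site, $k_\circ=3B+2w'$, is the *tick*. These sites form a set $\Sigma'\subset[3B,4B)$. Multiples of $L$ are *markers*, and elements of $\Sigma=(\{0\}\cup\Sigma')+L\mathbb Z$ are *slots*. Let $M$ be the number of slots per period. Layer $m$ of one period serves as layer $0$ of the next.

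Modulo $L$, the set $\mathcal A=\Sigma-\Sigma$ splits into three disjoint parts:

$$\Sigma'-\Sigma'\subset(-B,B),\qquad\Sigma'\subset[3B,4B),\qquad-\Sigma'\subset(-4B,-3B].$$

The nonzero numbers $2^b-2^{b'}$ are distinct. Hence a lag between two different layers identifies the ordered pair of layers, and differs from every lag within a layer or involving the tick. It also identifies the pair of units $(i,j)$, or $i-j$ in the Toeplitz case.

Moreover,

$$k\notin\Sigma\quad\Longrightarrow\quad k-l\notin\mathcal A\ \text{ for some }l\in\Sigma\cap(k-L,k).\tag{4}$$

Indeed, suppose that $k\notin\Sigma$ and $k-\Sigma\subset\mathcal A$, and work modulo $L$. Then $k\in\mathcal A$, so either $0<|k|<B$ or $k\in-\Sigma'$. In the first case, $k-\Sigma'\subset(-5B,-2B)$, which forces $k-\Sigma'\subset-\Sigma'$. This is impossible for a finite nonempty set of integers. In the second case, $k-\Sigma'\subset(4B,6B]$, which misses $\mathcal A$.

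*Step 2: Interactions.* To each lag $d\in\{0,\dots,L-1\}$ we assign a function $\phi_d(v)$ in the span of $1$, $v$, $\sin2\pi v$, and $\cos2\pi v$. For unit $i$ of layer $b$, we use the following table.

| Rule of layer $b$ | Lag from unit $j$ of layer $b-1$ | Lag from the marker |
|---|---|---|
| affine | $-W_{ij}v$ | $\theta_i+(\sum_jW_{ij}-1)v$ |
| periodic | $-\mathbf 1_{i=j}\frac1{4\pi}\sin2\pi v$ | $-v$ |
| rounding | $-\mathbf 1_{i=j}v$ | $\delta^{-2}\sin^2\pi v$ |

For $d=k_\circ$ and $d=L-k_\circ$, put $\phi_d(v)=-v$. For $d=0$ and for $d\notin\mathcal A$, let $\phi_d$ be a large constant $\Omega$. All other $\phi_d$ vanish. By Step 1, these assignments are consistent.

Place the time origin at the latest marker spike, so that $s_0=0$. Write the current time as $t=k+\rho s\ge0$, with $k\in\{0,\dots,L\}$ and $|\rho s|\le1/2$. Call the history *regular* if, for some $l_0\in[-\infty,-L]$, it consists of one spike for each slot in $(l_0,k)$, and possibly one for $k$ if $k$ is a slot, with

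$$|s_l|\le S(1+|l|).$$

For a regular history, define

$$Y(s):=\sum_{l>k-L}\phi_{k-l}(s-s_l),$$

where the sum is over the spikes present. If $k$ is a slot that has not yet fired, then

$$Y(s)=\begin{cases}u-s&\text{affine unit, tick, or marker}\\ \frac1{4\pi}\sin2\pi(u-s)-s&\text{periodic unit}\\ u-s+\delta^{-2}\sin^2\pi s&\text{rounding unit.}\end{cases}\tag{5}$$

Here $u=(Ws^{b-1}+\theta)_i$ for an affine unit, $u=s^{b-1}_i$ for the other units, $u=0$ for the tick, and $u=s_{k_\circ}$ for the marker $L$.

If $k$ has fired or is not a slot, then $Y$ contains a term $\Omega$, by the choice of $\phi_0$ or by (4). Thus

$$Y(s)\ge\Omega-R_0(1+|s|),\tag{6}$$

with $R_0$ independent of $\Omega$.

*Step 3: The kernel.* Let $1/\rho$ be an integer with $\rho S\le1/2$. Obtain a $1$-periodic function $\tilde\phi_d(t)$ from $\phi_d(v)$ by the substitutions

$$v\to\frac{\sin2\pi t}{2\pi\rho},\qquad\sin2\pi v\to\sin\frac{2\pi t}\rho,\qquad\cos2\pi v\to\cos\frac{2\pi t}\rho.$$

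For each integer $j$, the value $\tilde\phi_d(j+\rho v)$ is $O(1+|v|)$ uniformly in $\rho$, and it tends to $\phi_d(v)$ locally uniformly as $\rho\to0$.

Let $\ell_d$ be the Lagrange polynomials for the nodes $0,\dots,L-1$. For $\lambda\ge2$, put $\chi_d(t)=e^{-\lambda(t-d)}\ell_d(t)$. Define $\kappa=\kappa_1+\gamma\kappa_2$, where $\gamma>0$ and

$$\kappa_1=\sum_{d=0}^{L-1}\chi_d\tilde\phi_d,\qquad\kappa_2(t)=e^{-t}\Big(\frac{\sin\pi t}{\pi\rho}\Big)^2.$$

Then $\kappa(0)=\Omega$. The exponents of $\kappa$ are $-\lambda$, $-\lambda\pm2\pi\mathrm i$, and $-\lambda\pm2\pi\mathrm i/\rho$, each with multiplicity at most $L$, together with $-1$ and $-1\pm2\pi\mathrm i$. Lemma 3.1 therefore applies with $N=5L+3$, which is the stated size. Write $y=y_1+\gamma y_2$ accordingly.

In a regular history, a spike at a site $l\le0$ has age at least $(|l|-1)/2$. Summing the exponentially decaying terms gives

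$$r_1s^2\le y_2\le R_1(1+s^2),\qquad|y_1|\le R_2(1+|s|).\tag{7}$$

The lower bound comes from the marker $0$ alone, with $r_1=4e^{-L-1}/\pi^2$. The constant $R_1$ depends only on $S$ and $L$, and $R_2$ is independent of $\rho$.

Now let $\rho\to0$ with $s$ bounded. By dominated convergence, uniformly over regular histories,

$$y_1-\sum_l\sum_d\chi_d(k-l)\phi_d(s-s_l)\to0.$$

The terms with $k-l<L$ add up to $Y(s)$. The others contribute at most $\varepsilon_\lambda(1+|s|)$, where $\varepsilon_\lambda$ is a constant multiple of $\sum_{j\ge L}j^Le^{-\lambda(j-L+1)}$. In particular, $\varepsilon_\lambda\to0$ as $\lambda\to\infty$.

Put $S'=2S+6$ and $\delta'=\delta/(2+2S')$. Choose the parameters in this order:

1. $\gamma$, so that $\gamma R_1(1+S'^2)\le\delta/2$;
2. $\Omega$, so that $\Omega-(R_0+1)(1+|s|)+\gamma r_1s^2\ge1$ for all $s$;
3. $\lambda$, so that $\varepsilon_\lambda<\delta'$;
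4. $S''\ge S'$, so that $\gamma r_1s^2-R_2(1+|s|)\ge1$ for $|s|\ge S''$;
5. $\rho$, so that $\rho S''\le1/2$ and

$$|y_1-Y(s)|\le\delta'(1+|s|)\qquad\forall\,|s|\le S''.\tag{8}$$

*Step 4: Encoder and output.* The initial measure has one unit of mass for each slot in $(-L,0]$. The deviation is zero, except at unit $j$ of layer $m$. There, the mass is split between the deviations $S$ and $-S$ so as to have mean $x_j$, the $j$-th component of $x$. This defines an affine map $E$.

The resulting measure is an average of regular histories. Hence (6)–(8) still hold, with $Y$ replaced by its average. Since layer $1$ is affine, (5) holds with $s^0=x$.

Let $d_j$ be the lag from unit $j$ of layer $m$ to the next marker. Define the $j$-th output as $\langle\chi\rangle$ with

$$\chi(t)=-\chi_{d_j}(t)\frac{\sin2\pi t}{2\pi\rho}.$$

Apply the argument for (8) at $k=s=0$, with $\phi_{d_j}(v)=-v$ and all other $\phi_d$ zero. It shows that $\lambda$ and $\rho$ can also be chosen so that, at each marker, the output is within $\delta$ of the current input $s^0$.

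*Step 5: Induction over sites.* Allow a disturbance of amplitude $\delta$ in the threshold. Then $y\ge-\delta$ during flows and $|y|\le\delta$ just before each spike. Suppose that the history is regular and that the current frame has so far produced part of a $1$-run from $X$.

If $k$ has fired or is not a slot, (6)–(8) give $y\ge1$, so no spike occurs.

Let $k$ be a slot that has not fired. Then $|u|\le S$ in (5), so $Y(s)\ge-s-S$. By (7) and (8),

$$y\ge1\ \text{ for }s\le-S',\qquad|y-Y(s)|\le\delta\ \text{ for }|s|\le S'.$$

In each case of (5), $Y\le-1$ somewhere in $[-S',S']$. A spike therefore occurs at some $s^*$ in this interval, with

$$|Y(s^*)|\le2\delta,\qquad Y\ge-2\delta\ \text{ on }[-S',s^*].$$

In the first two cases of (5), this gives $|s^*-u|\le2\delta$ and $|s^*-\sigma(u)|\le4\delta$, respectively. In the third case, $Y\le-1$ at the integer in $[u+1,u+2)$. Hence $u-2\delta\le s^*<u+2$ and $\sin^2\pi s^*\le3\delta^2$. Thus $s^*$ is within $\delta$ of an integer at distance at most $3$ from $u$. This holds even when the threshold is touched tangentially.

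Consequently, every slot in $(0,L]$ fires exactly once, the deviations form a $4\delta$-run, and $|s_L|\le4\delta$. Moving the origin to the new marker subtracts $L$ from all sites and $s_L$ from all deviations. This preserves regularity, and the new deviations of layer $m$ are the output of an $8\delta$-run. They define the next input. The frame lasts $L+\rho s_L$, so scaling time by $h/L$, with $\rho$ small enough, completes the proof. ■

### Approximation Properties

Let $K$ be a cube and let $G:K\to K$. A sequence $(\zeta_i)$ *follows $G$ from $x$ with precision $\varepsilon$* if there are points $\bar x_i\in K$ such that

$$|\bar x_0-x|\le\varepsilon,\qquad|\bar x_{i+1}-G(\bar x_i)|\le\varepsilon,\qquad|\zeta_i-\bar x_i|\le\varepsilon\qquad\forall i\ge0.$$

The next result assumes no regularity of $G$. This is what allows the network to choose between flowing and jumping.

**Theorem 3.4** *(emulation of arbitrary maps) For each cube $K\subset\mathbb R^n$, each map $G:K\to K$, and each $h,\varepsilon>0$, there exists a threshold network with $N=30720\,n+3$ units such that the following holds. Along every maximal solution from $E(x)$, $x\in K$, all frames are completed, their lengths are within $\varepsilon$ of $h$, and the samples follow $G$ from $x$ with precision $\varepsilon$.*

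*Proof:* Assume $\varepsilon\le1$. Let $X=K+\mathbb B$, let $\Pi$ be the componentwise projection onto $K$, and take $Q\ge16/\varepsilon$. The first layer of the circuit multiplies by $Q$, and the second rounds. In a $\delta$-run from $x\in X$ with $\delta\le1$, the second layer is within $\delta$ of some $q\in\mathbb Z^n$ with $|q-Qx|\le4$. Only finitely many such $q$ occur.

Five more layers implement Lemma 2.2 for $F(q)=G(\Pi(q/Q))$, with error $\varepsilon/8$. These layers are continuous, so for small $\delta$ the output of the run is within $\varepsilon/4$ of $F(q)$. Every matrix used is a row, a column, or a multiple of the identity, and hence is Toeplitz.

Apply Proposition 3.3 with $m=7$, $w=n$, and such a $\delta\le\varepsilon/4$. By induction, $|x_i|_K\le\varepsilon/4$ for all $i$. Let $q_i$ be the integer vector in frame $i$, and put $\bar x_i=\Pi(q_i/Q)$. Then $|\bar x_i-x_i|\le\varepsilon/2$, and the three inequalities follow. ■

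To approximate $\mathcal H$, we use inputs and samples in $\mathbb R^n\times\mathbb R$. The extra input selects among the solutions from a given point. The extra output reports jumps.

Write the samples as $(\hat x_i,\xi_i)$. The *output arc* $\hat x$ starts at $\hat x_0$ and is built frame by frame. If $\xi_{i+1}>0$, it jumps from $\hat x_i$ to $\hat x_{i+1}$. Otherwise, it moves between these points linearly in time $h$. Since solutions to $\mathcal H$ end when they leave $C\cup D$, we stop $\hat x$ at the first sample, if any, farther than $r/4$ from $C\cup D$, with $r$ as in the following theorem.

**Theorem 3.5** *(universal approximation with one threshold) Let $\mathcal H$ satisfy Assumption 2.3, and let $\tau,\varepsilon>0$. There exist $h,r\in(0,\varepsilon]$ and a threshold network with*

$$N=30720\,(n+1)+3$$

*units, whose frame lengths are within $h^2$ of $h$, such that the following hold.*

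1. *For each $x_\circ\in C\cup D$ and $\xi\in[-1,1]$, every output arc from $E(x_\circ,\xi)$ starts within $\varepsilon$ of $x_\circ$ and is a solution to $\mathcal H_r$ on its entire, possibly unbounded, domain.*
2. *Every such output arc is $(\tau,\varepsilon)$-close to a solution to $\mathcal H$.*
3. *For each solution $x$ to $\mathcal H$, there exists $\xi\in[-1,1]$ such that every output arc from $E(x(0,0),\xi)$ has an initial segment that is $(\tau,\varepsilon)$-close to $x$.*

*Proof:* Take $r\le\min\{\varepsilon,1\}$ from Theorem 2.4. Fix $R\ge1$ such that $R\mathbb B$ contains $(C\cup D)+\mathbb B$ and the range of $g$. Let $h>0$ be small.

A *mode* consists of a flag and a word of length at most $\tau/h+\tau$, both over the alphabet $\{\mathsf{flow},\mathsf{jump}\}$. Represent the finitely many modes by distinct numbers, in $[-1,-1/2]$ for the flag $\mathsf{flow}$ and in $[1/2,1]$ for the flag $\mathsf{jump}$.

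Define $G$ on $[-R,R]^{n+1}$ as follows. At $(x,\xi)$, select a mode nearest to $\xi$.

- If its word begins with $\mathsf{flow}$ and $|x|_C\le r/2$, take a flow step.
- Otherwise, if $|x|_D\le r/2$, take a jump step.
- Otherwise, take a flow step.

A flow step sends $x$ to the projection of $x+hf(x)$ onto $R\mathbb B$, and a jump step sends it to $g(x)$. The new mode has the first letter of the word deleted, if there is one, and its flag records the step taken.

Apply Theorem 3.4 with a precision smaller than $h^2$, $1/4$, and half the least distance between modes. Modes are then propagated exactly, and the sign of $\xi_{i+1}$ reports the step taken in frame $i$. Below, $\bar x_i$ denotes the first $n$ components of the points provided by that theorem.

Before the output arc is stopped, $|\bar x_i|_{C\cup D}\le r/2$. Hence flow steps start within $r/2$ of $C$, and jump steps start within $r/2$ of $D$. During a flow step, $\hat x=\bar x_i+O(h)$ and $\dot{\hat x}=f(\bar x_i)+O(h)$. At a jump step, $\hat x_i=\bar x_i+O(h^2)$ and $\hat x_{i+1}=g(\bar x_i)+O(h^2)$. Uniform continuity gives item 1 for small $h$. Item 2 then follows from Theorem 2.4.

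For item 3, restrict $x$ to $t+j\le\tau$, and close its last interval by continuity if needed. Let $t_1\le\dots\le t_J$ be its jump times, let $t_0=0$, and let $t_{J+1}$ be its final time. Form the word with $\lfloor t_{j+1}/h\rfloor-\lfloor t_j/h\rfloor$ letters $\mathsf{flow}$ for each $j=0,\dots,J$, and one letter $\mathsf{jump}$ between consecutive groups. Let $\xi$ represent a mode with this word.

As long as the word is obeyed, $(\bar x_i)$ is an Euler scheme with local error $O(h^2)$, interrupted by at most $\tau$ approximate applications of $g$. Its switching times are within $h$ of those of $x$. By Gronwall's inequality and uniform continuity of $g$, its distance to $x$, at the same $j$ and at times differing by at most $h$, tends to zero with $h$. This convergence is uniform over all solutions $x$.

Take $h$ so small that this distance is below $r/8$ and $h^2\le r/8$. Then each letter $\mathsf{flow}$ is read within $r/8$ of $C$, and each letter $\mathsf{jump}$ within $r/8$ of $D$. By induction, the whole word is obeyed before the arc is stopped. For small $h$, the corresponding segment of $\hat x$ is $(\tau,\varepsilon)$-close to $x$. ■

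Theorem 3.5 allows grazing, consecutive jumps, Zeno solutions, and nonuniqueness. Each jump of $\hat x$ uses one frame, so the network's time and the time of $\hat x$ differ by $O(h)$ on the horizon $t+j\le\tau$. The order of $N$ is optimal, since an affine output map needs $N\ge n$ to approximate every point of a cube. We have not optimized the constant.

**Corollary 3.6** *(robustness and decoupled units) The conclusions of Theorems 3.4 and 3.5 persist under small enough changes of $A$, $a$, $E$, and $P$, and under small enough bounded disturbances of the flow. If the bound on $N$ is dropped, they also hold, for some $\beta>0$ and $c\in\mathbb R^N$, for the network*

$$\begin{cases}\dot z_i=-i\beta z_i & c^\top z\ge0\\ z_i^+=z_i+1 & c^\top z=0\end{cases}\qquad i=1,\dots,N.$$

*Proof:* In the time scale of the proof of Proposition 3.3, the histories have a bounded number of spikes per unit time. Since $A$ is Hurwitz, the perturbed state stays uniformly close to the nominal state driven by the same spikes. The perturbations therefore act as small signals added to the threshold and the output.

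For the second claim, $e^{t/2}\kappa(t)$ extends to a continuous function of $e^{-t/2}\in[0,1]$. By the Weierstrass theorem, for each $\delta>0$, some combination of the functions $e^{-it/2}$, $i=1,\dots,N$, is within $\delta e^{-t/2}$ of $\kappa$. The same holds for the output kernels. Replacing the kernels again adds only small signals, and $z_i=\langle e^{-it/2}\rangle$ has the stated dynamics after time is rescaled. ■

Theorem 3.4 rounds the state in every frame. Without rounding, the network reproduces chaotic dynamics exactly.

**Theorem 3.7** *(exact copies of hyperbolic sets) Let $\Lambda$ be a compact hyperbolic invariant set of a $C^1$ diffeomorphism $G$ between open subsets of $\mathbb R^n$, and let $\varepsilon>0$. There exist a threshold network and, for each $z\in\Lambda$, a solution defined for all past and future times with*

$$|\zeta_i-G^i(z)|\le\varepsilon\qquad\forall i\in\mathbb Z.$$

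*The map from $z$ to the sequence of interspike intervals is a homeomorphism onto its image, in the product topology. It conjugates $G|_\Lambda$ to the shift by $M$ places.*

*Proof:* By Theorem 2.1, a circuit with an affine, a periodic, and an affine layer computes a map $\hat G$ that is arbitrarily $C^1$-close to $G$ on a compact neighborhood $X$ of $\Lambda$. We use the network of Proposition 3.3 for this circuit.

Describe a bi-infinite spike train by $\mathbf s=(\mathbf s_i)_{i\in\mathbb Z}$, where $\mathbf s_i\in\mathbb R^M$ lists the deviations in frame $i$, including that of its closing marker, relative to its opening marker. If $\sup_i|\mathbf s_i|\le S$, all its histories are regular.

At a slot $k$ that has not fired, $y-Y=\sum_l\psi_{k-l}(s-s_l)$. Here $\psi_d(v)=\kappa(d+\rho v)-\phi_d(v)$, with $\phi_d=0$ for $d\ge L$. The parameters in Step 3 can be chosen to give, in addition,

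$$\sum_{d\ge1}(d+2)\sup|\psi_d'|\le\delta,\tag{9}$$

where each supremum is over the arguments that occur for $|s|\le S'$. Indeed, the contribution of $\gamma\kappa_2$ is $O(\gamma)$, uniformly in $\rho$. By dominated convergence, the upper limit of the remaining contribution as $\rho\to0$ involves only lags $d\ge L$, and it vanishes as $\lambda\to\infty$.

Let $\Delta_i(\mathbf s)\in\mathbb R^M$ list the values of $y-Y$ just before the spikes of frame $i$. Each argument $s_k-s_l$ is a signed sum of at most $k-l+2$ entries of $\mathbf s$. Hence, in $\ell^\infty$, the map $\Delta$ has norm and Lipschitz constant at most $\delta$. It is also continuous in the product topology.

Solving the firing equations $Y+\Delta=0$ slot by slot gives

$$\mathbf s_i=\Theta(x_i,\Delta_i(\mathbf s)),\qquad x_{i+1}=\varpi(\mathbf s_i).\tag{10}$$

Here $\varpi$ subtracts the deviation of the closing marker from those of the last layer. The map $\Theta$ is smooth and depends only on the circuit, and $\varpi(\Theta(x,0))=\hat G(x)$.

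For small $\delta$ and each sequence $\mathbf x$ in $X$, the first equation in (10) is a contraction in $\mathbf s$. Its fixed point is Lipschitz in $\mathbf x$, uniformly in $\delta$. Near each orbit in $\Lambda$, (10) therefore reduces to

$$x_{i+1}=G(x_i)+\mathcal E_i(\mathbf x).$$

The norm and the Lipschitz constant of $\mathcal E$ can be made arbitrarily small by choosing first $\hat G$ and then $\delta$.

We conclude by the standard shadowing argument (Katok and Hasselblatt 1995, Chapter 18). Put $x_i=G^i(z)+v_i$. By hyperbolicity, the operator $(v_i)\mapsto(v_{i+1}-DG(G^i(z))v_i)$ has an inverse on $\ell^\infty$ that is bounded uniformly in $z$. The contraction principle gives a unique solution in a small closed ball, whose radius is fixed beforehand below $\varepsilon/2$ and below half an expansivity constant of $G|_\Lambda$.

Uniqueness gives the conjugacy relation. Together with compactness in the product topology, it also gives continuity in $z$. Expansivity gives injectivity. Finally, by (5) and (9), $y$ strictly decreases to zero before each spike for $|s|\le S'$, and $y\ge1$ at all other times. Each of these spike trains is thus a solution to (2). ■

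The next result explains why the output is sampled. Note that the jump increments of (2) lie on a single line.

**Proposition 3.8** *(sampling is necessary) Consider $\dot x_i=x_i^2$, $i=1,\dots,n$, for $t\in[0,1/2]$ and $x(0)\in\mathbb B$. There exists $\varepsilon>0$ with the following property. If a hybrid system of any dimension, with affine flow map, encoder, and output, tracks all these solutions within $\varepsilon$ at every time, then its jump increments span a space of dimension at least $n$.*

*Proof:* Suppose they span a space of dimension $k<n$. Let $\zeta(\cdot\,;x)$ be the output from $E(x)$, and let $\mathbf e_i$ be the standard basis vectors. Form the $n\times n$ matrix $Z$ with columns

$$\zeta(\cdot\,;\mathbf e_i)+\zeta(\cdot\,;-\mathbf e_i)-2\zeta(\cdot\,;0).$$

In the variation of constants formula, the terms that are affine in $x$ cancel. Hence $Z=\Gamma*U$, where $\Gamma$ is an $n\times k$ matrix of impulse responses and $U$ is a $k\times n$ matrix of measures. So $\det Z=0$ in the commutative convolution algebra of measures on $[0,1/2]$.

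On the other hand, the entries of $Z$ are within $4\varepsilon$ of those of $\frac{2t}{1-t^2}I$. The determinant of the latter is a convolution power of a positive function, so it is nonzero. Since the determinant is continuous in the $L^1$ norm, this is a contradiction for small $\varepsilon$. ■

### Approximating with a Bouncing Ball

In (Sanfelice 2026), a network is trained to imitate a bouncing ball. We show that the roles can be exchanged. Consider a point mass $q\in\mathbb R^N$ in a quadratic potential, with viscous damping, that bounces on one flat vibrating wall. The wall has Euclidean unit normal $c$, and the gap is $y=c^\top q+p(t)$. With restitution coefficient $\nu$, the dynamics are

$$\begin{cases}\ddot q_i+2\beta\dot q_i+(\beta^2+i^2\omega^2)q_i=0 & y\ge0\\ \dot q^+=\dot q-(1+\nu)\dot y\,c & y=0,\ \dot y\le0.\end{cases}\tag{11}$$

**Theorem 3.9** *(a universal bouncing ball) Let $\nu\in(0,1]$ and $h,\varepsilon>0$, let $K\subset\mathbb R^n$ be a cube, and let $G:K\to K$ be continuous. There exist $N$, $\beta,\omega>0$, a unit normal $c$, an $h$-periodic $C^1$ function $p$, and affine maps $E$ and $P$ such that the following holds. For each $x\in K$, the solution to (11) from $(q,\dot q)=E(x)$ is unique and is defined for all $t\ge0$, and the samples $P(q(ih))$ follow $G$ from $x$ with precision $\varepsilon$.*

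*Proof:* Use Theorem 2.1 to approximate $G\circ\Pi$ on $K+\mathbb B$ by a circuit without rounding. As in Theorem 3.4, it suffices to produce successive $\delta$-runs of this circuit, with $\delta$ arbitrarily small.

Use the sites $\Sigma'+L\mathbb Z$ from Step 1 of Proposition 3.3. Scale time so that $h=L$, and take $\beta=1$. The unit at site $k$ must compute

$$s_k=\Phi_k(u_k),\qquad u_k=\sum_{k-L<l<k}w_{k-l}s_l,$$

where the weights depend only on the lag, and $\Phi_k$ is a translation or $\sigma$. Modify $\Phi_k$ outside the range needed by $1$-runs to make it bounded and smooth. Fix $\rho>0$ with $\rho|\Phi_k|\le\nu/10$ for all $k$.

This time, values are carried by the impulses: the impact at time $t_l$ near site $l$ will have impulse $\mu_l=-(1+\nu)\dot y=1+\rho s_l$. Let $E(x)$ be the state generated by such impulses at the sites of the preceding period, with $s_l$ given by $x$ on the last layer and zero elsewhere. Then

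$$y(t)=p(t)+\sum_l\mu_l\kappa(t-t_l),\qquad\kappa(t)=e^{-t}\sum_{i=1}^Nc_i^2\frac{\sin i\omega t}{i\omega}.\tag{12}$$

*An ideal kernel.* First replace $\kappa$ by $\kappa^\circ=\kappa_0+\gamma\kappa_1$, where

$$\kappa_0(t)=e^{-t}\,t\,\max\{1-2t,0\}^2.$$

The function $\kappa_1$ is smooth, is supported in $(1/2,L-1/2)$, and equals $w_d/\rho$ within $1/4$ of each $d=1,\dots,L-1$. Choose $b\in(0,1/12]$ such that $\kappa_0'\ge1-\nu/10$ on $[0,3b]$.

Put $m_k=\sum_lw_{k-l}/\rho$. On $[k-b,k+b]$, define $p$ by

$$(1+\nu)\dot p=-1-\rho\,\Phi_k(-p/\gamma-m_k),\qquad p(k)=0.$$

Then $\dot p\le-0.45$ on this interval. Extend $p$ to an $L$-periodic $C^1$ function such that $(1+\nu)\dot p\ge-1-\nu/10$ on each $[k-b,k+2b]$, and $p\ge b/4$ outside these intervals. For small $\gamma$, the terms involving $\kappa_1$ add up to at most $b/8$ in absolute value. Hence $y\ge b/8$ outside these intervals.

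Inside the interval at $k$, and before the impact, $y=p+\gamma(m_k+u_k)$ and $\dot y=\dot p$. A transversal impact therefore occurs in $(k-b,k+b)$, when $-p/\gamma-m_k=u_k$. Its impulse is exactly $1+\rho\Phi_k(u_k)$. From then until time $k+2b$,

$$\dot y\ge(1-\nu/10)^2-\frac{1+\nu/10}{1+\nu}\ge\frac\nu4,$$

so there is no second impact. The ideal system thus iterates the circuit exactly.

These inequalities have margins that are uniform over periods, and $\dot p$ is uniformly continuous. Hence the impacts still produce $\delta$-runs for any kernel of the form (12) that satisfies

$$|\kappa-\kappa^\circ|+|\kappa'-(\kappa^\circ)'|\le\delta_1e^{-t/2}\tag{13}$$

with $\delta_1$ small enough.

*Realization.* The coefficients $c_i^2$ in (12) must be positive. For $\alpha>0$,

$$\int_0^1t(1-t)^2\sin\alpha t\,dt=\frac{2\alpha(2+\cos\alpha)-6\sin\alpha}{\alpha^4}.$$

This is positive, because $\alpha-3\sin\alpha/(2+\cos\alpha)$ vanishes at zero and has derivative $(1-\cos\alpha)^2/(2+\cos\alpha)^2$. By its behavior at zero and at infinity, it is comparable to $\alpha/(1+\alpha^4)$. By scaling, so is the sine transform of $e^t\kappa_0$. The sine transform of $e^t\kappa_1$ is $O(\alpha/(1+\alpha^4))$. We may therefore fix $\gamma$, before choosing $\delta_1$, so small that $e^t\kappa^\circ$ has a positive sine transform.

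Extend $e^t\kappa^\circ$ from $[0,\pi/\omega]$ to an odd $2\pi/\omega$-periodic function, where $\pi/\omega>L$. Its sine coefficients $a_i$ are positive and $O(i^{-3})$. Its Fourier series thus converges in $C^1$, and $\sum_ii\omega a_i=(\kappa^\circ)'(0)=1$. Take $c_i^2$ proportional to $i\omega a_i$ for $i\le N$. The factor $e^{-t}$ suppresses the periodic copies, so (13) holds for $\omega$ small and then $N$ large.

*Output.* Let $d_j$ be the lag from unit $j$ of the last layer to the end of the period. Let $\chi_j$ be smooth, equal to $1/\rho$ within $1/4$ of $d_j$, and supported within $1/2$ of $d_j$. At the end of each period, $\sum_l\mu_l\chi_j(t-t_l)-1/\rho$ is the value of that unit. Since every $c_i$ is nonzero, a linear function of $q$ realizes any kernel of the form $e^{-t}\sum_{i\le N}b_i\sin i\omega t$. Approximating $\chi_j$ by such a kernel, as above, defines $P$. ■

Taking $G$ to be an Euler step gives the emulation of differential equations by (11).

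## 4 Conclusion

A single reset, attached to $O(n)$ stable linear units, approximates every hybrid system satisfying Assumption 2.3. Once a HyRNN triggers its own jumps, it needs no activation function, and its flow and jump sets can be a fixed half-space and its boundary.

These are existence results. A fixed number of units does not mean a fixed amount of information: the precision required of the parameters grows as $\varepsilon$ decreases, and the robustness margin shrinks. Theorems 3.7 and 3.9 give no bound on $N$, and Theorem 3.9 covers only continuous maps. The least number of units, the trade-off between size and robustness, and the training of the hyperplane in Corollary 3.6 remain open.
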